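\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\allowdisplaybreaks

\begin{document}

\title{Timely Status Updates with Collisions: Many Energy Harvesting Sensors without Feedback or a Common Time Origin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network of $N$ energy harvesting sensors that report to one destination over a shared slotted channel is considered. The sensors have no feedback and no common time origin: their policies are independent and stationary, but otherwise arbitrary. Erasures are caused by the sensors themselves, so their correlation over time is part of the design. First, Poisson energy arrivals of fixed total rate and batteries of any fixed size are studied, for any memoryless receiver that does not benefit from interference. The minimum average age of information (AoI), divided by $N$, is shown to converge to the value of a {\it single-sensor} problem with {\it independent} erasures, whose probability is set by the transmission rate. For unit batteries, this problem is solved by a threshold on the expected AoI. Then, for the collision channel with plentiful energy, the minimum is shown to have a second term of order $N^{1/3}$, whose coefficient is found to within $1\%$. Without noise, the minimum is $(2.1555\ldots)N+\kappa_NN^{1/3}$, with $0.738<\kappa_N<0.746$ for large $N$. The lower bound needs no energy constraint and covers individually assigned protocol sequences. The upper bound is attained by {\it jittered periodic} updating, if the total harvesting rate is at least $0.769$ per slot and the batteries grow faster than $\log N$. Sensors that share one law of i.i.d.\ inter-transmission times cannot attain it.
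\end{abstract}

\section{Introduction}

We consider many energy harvesting sensors, each tracking its own source, that send status updates over one channel and never learn which updates get through. Our goal is the smallest average age of information (AoI) that any such network can have when its sensors share slot boundaries but no common time origin.

For one sensor and a perfect channel, threshold policies are optimal for unit batteries \cite{wu} and for general finite batteries \cite{arafa-finite,bac-finite}. Independent erasures without feedback are treated in \cite{feng} for an infinite battery, and in \cite{bac-est} through thresholds on the estimated age. Our starting point is the unit-battery problem of Arafa, Yang, Ulukus and Poor \cite{source}, extended in \cite{arafa-multi} to several sources served by one sensor. These works take the erasure probability as given. On a shared channel without feedback \cite{massey}, it is produced by the policies. Slotted ALOHA then gives an AoI of about $eN$ \cite{yates}, which feedback can halve \cite{chen}. Protocol sequences are studied in \cite{liu}, and battery-dependent ALOHA in \cite{ngo}. The closest work is \cite{zhu}, which analyzes ALOHA with general backoff distributions and finds asymptotically optimal backoffs. The constant $2.1555\ldots$ appears there, and we claim no novelty for its achievability. To our knowledge, no matching converse over all policies was known.

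In this paper, we prove such a converse. The difficulty is that a network can shape the dependence between its erasures, and would gain if a collision made the next attempt safer. We show that in a large network this cannot happen to any useful degree. Hence the {\it independent} erasure model of \cite{source}, with the erasure probability tied to the transmission rate, gives the exact first-order limit for every fixed battery size (Theorem~\ref{thm_dec}). We evaluate that limit for unit batteries (Theorem~\ref{thm_unit}). For the collision channel with plentiful energy we go further. A small AoI requires regular transmissions, but two regular sensors that collide once tend to collide again. We show that this conflict costs order $N^{1/3}$ under every policy, and determine the coefficient to within $1\%$ (Theorem~\ref{thm_second}).

That interference makes failures positively correlated is familiar from Poisson network models \cite{haenggi}. Our proofs use Le Cam's Poisson approximation \cite{lecam}, a quantitative form of Harris's inequality \cite{harris}, and the extremal property of the parabolic density \cite{hodges}.

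\section{System Model and Problem Formulation}

There are $N$ sensors. Transmissions occur at integer times, called slots, and carry a fresh measurement. As in \cite{source}, a decoded update takes effect at once. If $k$ other sensors use the same slot, an update is decoded with probability $\sigma_k$, independently across slots given the transmissions. We assume that $\sigma_0>0$, that $\sigma_k$ is nonincreasing, and that $\sigma_k<1$ for some $k$. This allows noise, capture and multipacket reception, but not interference cancellation across slots. The {\it collision channel} has $\sigma_k=0$ for $k\geq1$, and is {\it noiseless} if $\sigma_0=1$. For $G>0$, let
\begin{align}
p(G)\triangleq\sum_{k\geq0}\sigma_ke^{-G}\frac{G^k}{k!},\qquad q(G)\triangleq1-p(G).
\end{align}
Then $q(G)\in(0,1)$ is nondecreasing in $G$. We always write $p=1-q$.

Sensor $i$ harvests energy units according to a Poisson process $A_i$ of rate $\eta/N$, and stores at most $B$ of them. A transmission uses one unit. The set $\LL_i\subseteq\mathbb{Z}$ of its transmission slots is therefore feasible if
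\begin{align}\label{eq_energy}
|\LL_i\cap[s,t]|\leq B+A_i(s,t],\quad\forall s\leq t.
\end{align}

\begin{definition}[Uncoordinated Policy]\label{def_pol}
The pairs $(A_i,\LL_i)$ are independent over $i$. Each pair satisfies (\ref{eq_energy}), is stationary under integer shifts, and is causal: arrivals after any time $t$ are independent of the pair's history up to and including $t$.
\end{definition}

Sensors may differ from one another, randomize, and have unlimited memory. Ergodicity is not required. For example, any periodic protocol sequences with independent uniform shifts are independent and stationary.

The AoI $a_i(t)$ is the time since the last decoded update of sensor $i$. With $\Delta_i\triangleq\E\int_0^1a_i(t)dt$, the problem is to find
\begin{align}\label{opt_main}
\Delta_N^*\triangleq\inf\Delta,\qquad\Delta\triangleq\frac1N\sum_{i=1}^N\Delta_i,
\end{align}
over uncoordinated policies. We also consider the {\it unconstrained} problem, in which (\ref{eq_energy}) is dropped.

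Lower bounds on $\Delta_N^*$ also apply to nonstationary policies with unknown start-up slots, as in \cite{massey}. Suppose that independent, causal and feasible policies have long term average AoI at most $\bar\Delta$ for every choice of start-up slots. Draw these slots independently and uniformly from $\{1,\dots,M\}$. In some slot $t_M\geq2M$, the mean AoI is at most $\bar\Delta+1/M$. View the per-slot arrival counts and transmissions from $t_M$, and take a subsequential weak limit as $M\to\infty$. Independence, causality and (\ref{eq_energy}) are preserved. The limit is stationary, because shifting a sensor by one slot changes its law by at most $1/M$ in total variation. Truncated ages depend on finitely many slots, so the limit has $\Delta\leq\bar\Delta$. Thus $\bar\Delta\geq\Delta_N^*$.

\section{Key Characteristic of the Optimal Solution:\\Independent Erasures}

We first express the AoI through inter-transmission times. Consider a stationary process of attempts with rate $f$ and finite mean AoI. Let $\E^0$ denote expectation given an attempt at time $0$, that is, Palm expectation \cite{palm}. Label the attempts $\dots<l_{-1}<l_0=0<l_1<\dots$. Under $\E^0$, the gaps $x_k\triangleq l_k-l_{k-1}$ are stationary with mean $1/f$. A time average equals $f$ times the Palm expectation of the integral over one gap.

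Let $C_n$ be the probability, given the attempt times, that $l_0,\dots,l_{n-1}$ all fail. The gap $x_0$ is part of the age on $[l_{n-1},l_n)$ exactly when they do. Hence the mean AoI is
\begin{align}\label{eq_palm}
f\,\E^0\Big[\tfrac12x_0^2+\sum_{n\geq1}x_0x_nC_n\Big].
\end{align}
With independent erasures, $C_n=q^n$, and (\ref{eq_palm}) becomes
\begin{align}\label{eq_iid}
J=\frac f2\sum_{n\in\mathbb{Z}}q^{|n|}\E^0[x_0x_n]=\frac{fp^2}{2}\sum_{k\geq1}q^{k-1}\E^0[l_k^2].
\end{align}
The second form follows from $\sum_{k>n}(k-n)p^2q^{k-1}=q^n$.

A {\it single-sensor policy} $\pi$ is a stationary, causal process of distinct attempt times in continuous time that satisfies (\ref{eq_energy}) for Poisson arrivals of rate $\eta$. Let $G(\pi)\leq\eta$ be its rate, and let $J(\pi,q)$ be its mean AoI under independent erasures of probability $q$. Minimizing $J(\pi,q)$ for fixed $q$ and $B=1$ is the stationary form of the problem in \cite{source}. The next theorem shows that the network problem has the same form, except that the sensor sets its own erasure probability.

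\begin{theorem}\label{thm_dec}
For every fixed $B\geq1$ and $\eta>0$,
\begin{align}\label{eq_limit}
\lim_{N\to\infty}\frac{\Delta_N^*}{N}=\Lambda_B(\eta)\triangleq\inf_\pi J\big(\pi,q(G(\pi))\big).
\end{align}
The limit can be approached with all sensors using the same policy.
\end{theorem}

In particular, giving the sensors identities does not help to first order. The proof is in Appendices~\ref{app_corr} and~\ref{app_dec}.

\section{Unit Batteries:\\Threshold Policies}

We now evaluate (\ref{eq_limit}) for $B=1$. The {\it expected age} is the mean AoI given the sensor's own attempts, computed for independent erasures. It grows at unit rate and is multiplied by $q$ at each attempt. The {\it $\theta$-threshold policy} transmits as soon as the battery is full and the expected age is at least $\theta/\eta$. Policies of this form were proposed in \cite{bac-est}.

For i.i.d.\ unit exponentials $\tau_j$, define
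\begin{align}
\psi(u)&\triangleq\PP\Big(\sum_{j\geq0}q^j\tau_j>u\Big),\\
\mu_j(\theta)&\triangleq\theta^j+\frac{j}{\psi(q\theta)}\int_\theta^\infty u^{j-1}\psi(u)\,du,\quad j=1,2.
\end{align}
The function $\mu_1$ is continuous and unbounded, and $\mu_1(0)=1/p$.

\begin{theorem}\label{thm_unit}
Let $B=1$. For $0<G\leq\eta$, put $q=q(G)$ and let $\theta_G\geq0$ solve $\mu_1(\theta_G)=\eta/(pG)$. The $\theta_G$-threshold policy minimizes $J(\pi,q)$ among single-sensor policies of rate $G$, and
\begin{align}
\Lambda_1(\eta)=\inf_{0<G\leq\eta}\frac{G(1-q^2)}{2\eta^2}\,\mu_2(\theta_G).
\end{align}
\end{theorem}

\begin{IEEEproof}
Take any policy of rate $G$ with finite $J$. Let $z_k=\eta\sum_{j\geq0}q^jx_{k-j}$ be the scaled expected age just before attempt $k$. By (\ref{eq_iid}),
\begin{align}\label{eq_z}
\E^0[z_0]=\frac{\eta}{pG},\qquad J=\frac{G(1-q^2)}{2\eta^2}\E^0[z_0^2].
\end{align}
Each attempt empties the battery. Hence $z_1\geq qz_0+\tau$, where $\tau/\eta$ is the time to the next energy arrival. By causality, $\tau$ is a unit exponential independent of $z_0$.

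Under the $\theta$-threshold policy, $z_1=\max\{\theta,qz_0+\tau\}$. This recursion is a contraction, so it has a unique stationary law. We claim that it is the law of the variable $Z\geq\theta$ with
\begin{align}\label{eq_law}
\PP(Z>u)=\psi(u)/\psi(q\theta),\qquad u\geq\theta.
\end{align}
Indeed, $h(u)=\PP(qZ+\tau>u)$ satisfies $h(q\theta)=1$ and $h'(u)=\PP(Z>u/q)-h(u)$ for $u>q\theta$. Similarly, $\psi'(u)=\psi(u/q)-\psi(u)$. Thus $h=\psi/\psi(q\theta)$ on $[q\theta,\infty)$, which proves the claim. It follows that $\E[Z^j]=\mu_j(\theta)$, and that $\theta=\theta_G$ gives rate $G$.

Fix $\theta=\theta_G$, and let $d(u)=\E(Z-u)^+-\E^0(z_0-u)^+$. This function is bounded above. For $u\leq\theta$ we have $d(u)\leq0$, since the means agree and $Z\geq\theta$. For $u>\theta$, the two recursions give
\begin{align}
d(u)\leq q\,\E\big[d\big((u-\tau)/q\big)\big].
\end{align}
Therefore $\sup d^+\leq q\sup d^+$, and so $d\leq0$. Integrating over $u\geq0$ gives $\E[Z^2]\leq\E^0[z_0^2]$, and (\ref{eq_z}) completes the proof.
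\end{IEEEproof}

We remark on why the solution in \cite{source} could not be used here. It makes the waiting time a function of the latest recharge time alone, and finds greedy updating best for $q>\frac12$. That conclusion does not extend to all online policies. Take $\eta=1$ and $e_j=\E[Z^j-(qZ+\tau)^j]$. Then $p\mu_1=1+e_1$ and $(1-q^2)\mu_2=2q\mu_1+2+e_2$, so
\begin{align}
J=\frac qp+\frac{2+e_2}{2+2e_1}.
\end{align}
For $0<\theta\leq1$, (\ref{eq_law}) gives $e_1>0$, and $e_2<2\theta e_1$. Thus $J$ is below the greedy value $1/p$ for every $q\in(0,1)$. This agrees with the positive thresholds reported in \cite{bac-est}.

\section{Large Batteries:\\Jittered Periodic Policies}

In this section the channel is a collision channel, so $p(G)=\sigma_0e^{-G}$. Under independent erasures, evenly spaced attempts at total load $G$ would give an AoI of $N(1/p(G)-1/2)/G$. The derivative of this expression has the sign of $(G-1)/p(G)+1/2$, which is strictly increasing. Its unique minimizer $G^*$, with $p^*=p(G^*)$, therefore satisfies
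\begin{align}
G^*=1-p^*/2,
\end{align}
and the minimum is $N/p^*$. Evenly spaced attempts cannot achieve this value, since sensors that collide once would collide forever. The next theorem gives the loss. Define
\begin{align}
\kappa_-\triangleq\frac9{10}\Big(\frac{G^*}{3p^*}\Big)^{1/3},\qquad\kappa_+\triangleq\Big(\frac{G^*}{4p^*}\Big)^{1/3},
\end{align}
so that $\kappa_+/\kappa_-=(250/243)^{1/3}<1.01$.

\begin{theorem}\label{thm_second}
Consider the collision channel with fixed $\sigma_0$. In the unconstrained problem, and hence for all $B$ and $\eta$,
\begin{align}\label{eq_lower}
\Delta_N^*\geq N/p^*+(\kappa_--o(1))N^{1/3}.
\end{align}
In the unconstrained problem, and also for fixed $\eta>G^*$ with $B/\ln N\to\infty$,
\begin{align}\label{eq_upper}
\Delta_N^*\leq N/p^*+\kappa_+N^{1/3}+O(1).
\end{align}
\end{theorem}

The lower bound is proved in Appendix~\ref{app_second}. We now prove (\ref{eq_upper}). Let
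\begin{align}
m=\Big\lfloor\frac{N}{G^*}\Big\rfloor,\qquad w=\Big\lfloor\Big(\frac{4N^2}{(p^*)^2G^*}\Big)^{1/3}\Big\rfloor,
\end{align}
with $N$ large enough that $2w<m$. Each sensor draws a uniform phase modulo $m$, which fixes a window of $w$ consecutive slots in every period. In each window it transmits in one slot, chosen uniformly and independently. We first ignore energy.

Condition on all phases and consider one sensor. Let $K_u$ be the number of other sensors whose windows cover position $u$ of its window. Define
\begin{align}
\rho_u=\sigma_0(1-1/w)^{K_u},\qquad\rho=\frac1w\sum_{u=1}^w\rho_u.
\end{align}
No other window meets two windows of this sensor, so its positions and outcomes are i.i.d.\ over periods. The time between successes is thus $y=mY+u'-u''$. Here $Y$ is geometric with mean $1/\rho$, the positions $u'$ and $u''$ have law $\rho_u/(w\rho)$, and the three are independent. The conditional mean AoI is
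\begin{align}\label{eq_cond}
\frac{\E[y^2]}{2\E[y]}\leq m\Big(\frac1\rho-\frac12\Big)+\frac1{mw}\sum_u\rho_u\Big(u-\frac{w+1}2\Big)^2.
\end{align}

Now average over the phases. Each $K_u$ is binomial with parameters $N-1$ and $w/m$. Hence $\bar p\triangleq\E[\rho_u]=\sigma_0(1-1/m)^{N-1}=p^*+O(1/N)$, and
\begin{align}
\E[\rho_u\rho_v]=\sigma_0^2\Big(1-\frac2m+\frac{w-|u-v|}{mw^2}\Big)^{N-1}.
\end{align}
Averaging over $u$ and $v$ gives
\begin{align}
\mathrm{Var}(\rho)=\frac{2(p^*)^2G^*}{3w}+O(1/N).
\end{align}
Since $\rho_u$ is a $1/w$-Lipschitz function of $K_u$, Jensen's inequality gives $\E(\rho-\bar p)^4=O(w^{-2})$. It also gives $\E[\rho^{-4}]\leq\E[\rho_u^{-4}]=O(1)$, by the binomial generating function. In the identity
\begin{align}
\frac1\rho=\frac1{\bar p}-\frac{\rho-\bar p}{\bar p^2}+\frac{(\rho-\bar p)^2}{\bar p^3}-\frac{(\rho-\bar p)^3}{\bar p^3\rho},
\end{align}
the last term therefore has mean $O(w^{-3/2})=O(1/N)$, by H\"older's inequality. Substituting in (\ref{eq_cond}),
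\begin{align}
\Delta\leq\frac N{p^*}+\frac{2N}{3p^*w}+\frac{p^*G^*w^2}{12N}+O(1),
\end{align}
which is (\ref{eq_upper}) for our choice of $w$.

With a battery, a sensor skips any transmission for which it has no energy. This defines a stationary policy, since $B$ arrivals between two windows fill the battery from any state. Skips by other sensors only help, so we ignore them. Let $b_k$ be the start of window $k$. Suppose that transmission $k$ finds the battery empty, and that transmission $k-j$ was the last to find it full. No energy overflows in between, so $A_i(b_{k-j+1},b_k]\leq j-B$. Since $\eta m/N\to\eta/G^*>1$, Chernoff's bound summed over $j\geq1$ shows that this happens for some $j$ with probability $O(e^{-\lambda B})$, where $\lambda>0$ is fixed.

The AoI at a given time changes only if the last success of the unconstrained schedule is skipped. The index of that success is independent of the arrivals, so this has probability $O(e^{-\lambda B})$. Moreover, a transmission is not skipped if energy arrives between the previous window and its own. These events are independent and have probability bounded away from zero. The AoI therefore has second moment $O(m^2\E[\rho^{-2}])=O(N^2)$. By the Cauchy--Schwarz inequality, skipping adds $O(Ne^{-\lambda B/2})=o(1)$. This proves (\ref{eq_upper}).

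As a numerical example, the noiseless channel has $G^*\approx0.7680$, $1/p^*\approx2.1555$, $\kappa_-\approx0.7382$ and $\kappa_+\approx0.7452$. The period is about $1.30N$ slots, and the window about $2.89N^{2/3}$ slots. The jitter is taken around a fixed grid and does not accumulate. It does accumulate under ALOHA with independent backoffs, and Appendix~\ref{app_second} shows that this is strictly worse.

\begin{corollary}\label{cor_renewal}
On the noiseless collision channel, suppose that all sensors have i.i.d.\ inter-transmission times with a common law, which may depend on $N$. Then $\Delta\geq N/p^*+0.80N^{1/3}$ for all large $N$.
\end{corollary}

\section{Conclusion}

The minimum AoI of a large network of uncoordinated sensors without feedback has been characterized. For fixed batteries, its first-order term is that of one sensor facing independent erasures at a probability set by its own rate. For the collision channel with plentiful energy, the next term has order $N^{1/3}$, and jittered periodic updating attains its coefficient to within $1\%$. The exact coefficient, and the second-order term for fixed batteries, have not been determined. The absence of a common time origin matters, since sensors that have one, together with identities, can avoid collisions by time division.

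\appendices

\section{A Correlation Inequality}\label{app_corr}

We use Harris's inequality \cite{harris}: for nonnegative nondecreasing functions of independent random variables, the mean of the product is at least the product of the means. The first lemma adds a remainder term in the case that we need.

\begin{lemma}\label{lem_cover}
Let $S$ have $n\geq2$ points. Suppose that each nonempty $V\subseteq S$ appears an independent Poisson number of times with mean $\nu(V)$, where $\sum_{V\ni s}\nu(V)=\Gamma>0$ for all $s$. Put $p=e^{-\Gamma}$, $r(s,s')=\sum_{V\ni s,s'}\nu(V)$ and $\bar r=\max_{s\neq s'}r(s,s')$. The sets that appear cover $S$ with probability at least
\begin{align}
q^n+p^2v_n(\bar r)\sum_{s<s'}r(s,s'),
\end{align}
where $v_2\equiv1$ and, for $n>2$,
\begin{align}
v_n(x)=\int_0^1\big(1-e^{-(\Gamma-2tx)^+}\big)^{n-2}dt.
\end{align}
\end{lemma}

Note that $v_n$ is positive, continuous and nonincreasing, with $v_n(0)=q^{n-2}$.

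\begin{IEEEproof}
For $t\in[0,1]$, use the means $t\nu(V)$, and add $(1-t)\Gamma$ to each singleton. Let $U$ be the uncovered set and $Q(t)=\PP_t(U=\emptyset)$. Then $Q(0)=q^n$. The derivative of the covering probability in the mean of $V$ is the gain from one extra copy of $V$, namely $\PP_t(\emptyset\neq U\subseteq V)$. Hence
\begin{align}
Q'(t)&=\sum_V\nu(V)\PP_t(\emptyset\neq U\subseteq V)-\Gamma\,\PP_t(|U|=1)\nonumber\\
&=\sum_V\nu(V)\PP_t(U\subseteq V,\,|U|\geq2)\nonumber\\
&\geq\sum_{s<s'}r(s,s')\,\PP_t(U=\{s,s'\}).
\end{align}
With probability at least $p^2$, no set containing $s$ or $s'$ appears. The sets avoiding both are independent of this event, and their total mean at any other point is at least $(\Gamma-2t\bar r)^+$. By Harris's inequality, they cover the other $n-2$ points with probability at least $(1-e^{-(\Gamma-2t\bar r)^+})^{n-2}$. Integrating over $t$ finishes the proof.
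\end{IEEEproof}

Now take any policy with finite $\Delta$, with or without (\ref{eq_energy}). Let $f_i=\PP(0\in\LL_i)$, and let $\PP_i^0$ be the Palm law of sensor $i$. Put $\epsilon=N^{-3/4}$, $n_0=\lceil\ln^2N\rceil$, and
\begin{align}
g_i=\min\{f_i,\epsilon\},\quad G=\sum_ig_i,\quad p=p(G).
\end{align}
Let $J_i$ be the value of (\ref{eq_iid}) for sensor $i$ at $q=q(G)$. For the collision channel, set $\Gamma=G-\ln\sigma_0$ and
\begin{align}
r(d)&=\sum_jg_j\PP_j^0(d\in\LL_j),\\
D_n&=p^2v_n(\bar r_n)\sum_{0\leq a<b<n}r(l_b-l_a),
\end{align}
where $\bar r_n$ is the largest term of the last sum. For other receivers set $D_n=0$. Also set $D_1=0$.

\begin{lemma}\label{lem_comp}
Fix $\bar G$. There is $\delta=O(N^{-3/4}\ln^6N)$ such that, for every such policy with $G\leq\bar G$ and every $i$,
\begin{align}\label{eq_comp}
(1+\delta)\Delta_i\geq J_i+f_i\,\E_i^0\sum_{n=2}^{n_0}x_0x_nD_n.
\end{align}
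\end{lemma}

\begin{IEEEproof}
Condition on $\LL_i$, and let $S=\{l_0,\dots,l_{n-1}\}$. Then $C_n=\E\prod_{s\in S}(1-\sigma_{K_s})$, where $K_s$ counts the other sensors that use slot $s$. We modify the interference in three steps.

First, keep each sensor $j\neq i$ with probability $g_j/f_j$, and silence it otherwise. This can only lower $C_n$. Second, add an independent stationary copy of sensor $i$, kept with probability $g_i/f_i$. It meets $S$ with probability at most $n\epsilon$. Now each $j$ leaves a nonempty trace on $S$ with some probability $h_j\leq ng_j$. Third, replace this Bernoulli number of traces by a Poisson number, with the same mean, of independent traces. The two numbers can be coupled to differ with probability at most $h_j^2$ \cite{lecam}, and $\sum_jh_j^2\leq n^2G\epsilon$.

In the resulting model, the subsets of $S$ appear independent Poisson numbers of times. By stationarity, their total mean is $G$ at each point, and $r(s'-s)$ at each pair $s<s'$. Harris's inequality bounds the probability that all attempts fail from below by $q^n$. On the collision channel, noise amounts to adding $-\ln\sigma_0$ to each singleton, and Lemma~\ref{lem_cover} improves the bound to $q^n+D_n$. In both cases,
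\begin{align}
C_n\geq q^n+D_n-(G+1)n^2\epsilon.
\end{align}
Use this in (\ref{eq_palm}) for $n\leq n_0$, and use $C_n\geq0$ for $n>n_0$. Since $f_i\E_i^0[x_0x_n]\leq f_i\E_i^0[x_0^2]\leq2\Delta_i$, we obtain (\ref{eq_comp}) with
\begin{align*}
\delta=2(\bar G+1)n_0^3\epsilon+2q(\bar G)^{n_0}/p(\bar G).
\end{align*}
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm_dec}}\label{app_dec}

{\it Converse.} By (\ref{eq_energy}), $f_i\leq\eta/N$. For large $N$ we thus have $g_i=f_i$ and $G\leq\eta$. Choose a sensor uniformly at random, shift its time axis by an independent uniform fraction of a slot, and compress time by the factor $N$. The result is a single-sensor policy $\pi$ with rate $G$ and $J(\pi,q(G))=N^{-2}\sum_iJ_i$. Lemma~\ref{lem_comp} gives $(1+\delta)\Delta\geq N\Lambda_B(\eta)$.

{\it Achievability.} Fix $\pi$ with rate $G$ and $J=J(\pi,q)<\infty$, where $q=q(G)$. We first give it a finite memory. Divide time into frames of length $H$, with a uniform phase. In each frame, run an independent copy of $\pi$ restricted to $[0,H)$, with its past simulated, and omit its first $B$ attempts. Counted from the start of a frame, the remaining attempts never outnumber the arrivals. Hence (\ref{eq_energy}) holds, and we obtain a policy $\pi_H$ of rate $G_H\leq G$.

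Let $\zeta$ be the first success of $\pi$ after time $0$, when its first $B$ attempts after $0$ are ignored. The Palm formula gives $\E[\zeta]\leq G(B+1/p)\E^0[x_0^2]<\infty$. From $\zeta$ to the end of a frame, $\pi_H$ has the same age as the copy of $\pi$. Let $\bar a$ be the mean age at a frame boundary. For large $H$ it is finite, since frames are i.i.d., and
\begin{align}
\bar a\leq J+\PP(\zeta\geq H)(H+\bar a).
\end{align}
So $\bar a$ stays bounded as $H\to\infty$. The mean area under the age curve in one frame is at most
\begin{align}
HJ+\bar a\,\E[\zeta]+\tfrac12\E[\min\{\zeta,H\}^2]=HJ+o(H).
\end{align}
Since $q(G_H)\leq q$, we get $\limsup_HJ(\pi_H,q(G_H))\leq J$.

Now fix a large $H$. Let each sensor plan its attempts by an independent copy of $\pi_H$, with time stretched by $N$. Each planned attempt is moved to a uniformly chosen slot among the next $w=\lceil\sqrt N\rceil$. It is cancelled if energy arrives while it waits, and attempts in the same slot are merged. This policy is feasible. Indeed, if a transmission in $[s,t]$ was planned at $s'<s$, then $A_i(s',t]=A_i(s,t]$, and we apply (\ref{eq_energy}) for the planned attempts from the earliest such $s'$.

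Let $n_I$ and $A_I$ count planned attempts and arrivals in an interval $I$ of $w$ slots. From $n_I\leq B+A_I$ we get $n_I^2\leq Bn_I+(B+A_I)A_I$, so $\E[n_I^2]=O(w/N)$. By the Cauchy--Schwarz inequality, a sensor assigns two distinct attempts to two given slots, equal or not, with probability $O(1/(Nw))$. Each attempt is cancelled with probability at most $\eta w/N$. Hence a sensor uses a given slot with probability $(G_H+o(1))/N$, and two given slots with probability $o(1/N)$, uniformly in the slots.

The numbers of interferers in any fixed number of slots therefore converge to independent Poisson variables of mean $G_H$. For fixed $t$, with probability tending to one, no attempt of sensor $i$ in $[-tN,0]$ is cancelled or merged, and none is moved across an endpoint. It follows that $a_i(0)/N$ converges in law to the age of $\pi_H$ under independent erasures of probability $q(G_H)$.

To pass to means, condition on the frame phases of all sensors. For large $N$, the outcomes of the attempts that sensor $i$ plans in every third frame are then independent. Each such frame yields a transmission with probability bounded away from zero. Each other sensor uses its slot with conditional probability at most $G/N$, so it succeeds with probability at least $\sigma_0(1-G/N)^{N-1}$. Thus $a_i(0)/N$ has exponential tails, uniformly in $N$, and $\Delta/N\to J(\pi_H,q(G_H))$. Letting $H\to\infty$ and optimizing over $\pi$ completes the proof.

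\section{Proof of (\ref{eq_lower}) and Corollary~\ref{cor_renewal}}\label{app_second}

It suffices to treat a sequence of unconstrained policies with $\Delta\leq N/p^*+O(N^{1/3})$. We use the notation of Appendix~\ref{app_corr}. Call sensor $i$ {\it light} if $f_i\leq\epsilon$, and {\it heavy} otherwise.

{\it Step 1: the load is bounded.} Let $F=\sum_if_i$. Sensor $i$ succeeds at a rate $s_i\leq\min\{f_i,f_ie^{1-F}\}$, and $\Delta_i\geq1/(2s_i)$ by Jensen's inequality. Hence $\Delta\geq Ne^{F-1}/(2F)$, so $F$ and $G\leq F$ are bounded. There are at most $F/\epsilon=o(N)$ heavy sensors. The light sensors then give $\Delta\geq N/(8G)$ for large $N$, so $G$ is also bounded away from zero.

{\it Step 2: a bound on the excess.} Put $m=N/G$ and
\begin{align}
c=\frac1p-\frac12=\frac{p^2}{2}\sum_{k\geq1}k^2q^{k-1}.
\end{align}
Define the nonnegative variable
\begin{align}\label{eq_R}
R=\frac{p^2}2\sum_{k\geq1}q^{k-1}(l_k-km)^2+\sum_{n=2}^{n_0}x_0x_nD_n.
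\end{align}
Expand $l_k^2$ around $km$ in (\ref{eq_iid}), and use $\E_i^0[l_k]=k/f_i$. For a light sensor, Lemma~\ref{lem_comp} becomes
\begin{align}\label{eq_light}
(1+\delta)\Delta_i+cm^2g_i-2cm\geq g_i\E_i^0[R].
\end{align}
For a heavy sensor and large $N$, the left side of (\ref{eq_light}) is at least $cm^2g_i/2$, because $m\epsilon\to\infty$.

Let $\PP^0$ now choose sensor $i$ with probability $g_i/G$, and then draw from $\PP_i^0$. Averaging over the sensors gives
\begin{align}\label{eq_master}
(1+\delta)\Delta-cm\geq\frac1m\E^0[R;\text{light}]+\frac{cm}2\PP^0(\text{heavy}).
\end{align}
We have $cm\geq N/p^*$ and $\delta\Delta=o(N^{1/3})$. So the left side is at most $\Delta-N/p^*+o(N^{1/3})$, which is $O(N^{1/3})$. It follows that $G\to G^*$, that $\PP^0(\text{heavy})\to0$, and that $\E^0[(x_1-m)^2;\text{light}]=O(N^{4/3})$.

Fix an integer $M\geq2$. Let $\Omega$ be the event that the sensor is light and $|x_k-m|\leq N^{3/4}$ for $0\leq k\leq M$. By Chebyshev's inequality, $\PP^0(\Omega)\to1$.

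{\it Step 3: no spacing is common.} For $0\leq a<b<M$, let $\varphi_{ab}(d)=\PP^0(l_b-l_a=d,\Omega)$. The gaps are stationary, so
\begin{align}\label{eq_rphi}
r(d)\geq G\,\PP^0(l_{b-a}=d)\geq G\varphi_{ab}(d).
\end{align}
For $1\leq k<M$, keep in $R$ only the pair $(0,k)$ in $D_{k+1}$. Since $\bar r_n\leq G$, the factor $v_{k+1}(\bar r_{k+1})$ is bounded away from zero. Thus (\ref{eq_master}) and (\ref{eq_rphi}) give $\sum_d\varphi_{0k}(d)^2=O(N^{-2/3})$.

On $\Omega$, for large $N$, we have $l_{M-1}<(M-\frac12)m<l_M$. Uniformly over $1\leq d\leq(M-\frac12)m$, therefore,
\begin{align}
r(d)\leq G\Big(\PP^0(\Omega^c)+\sum_{k=1}^{M-1}\varphi_{0k}(d)\Big)\to0.
\end{align}
Hence $v_n(\bar r_n)=(1-o(1))q^{n-2}$, uniformly on $\Omega$, for $2\leq n\leq M$.

{\it Step 4: regularity against repeated collisions.} Give the weight $p^2q^{n-2}$ to each triple $(a,b,n)$ with $0\leq a<b<n$. The triples with $b-a=k$ have total weight $q^{k-1}$, so all triples together have weight $1/p$. By stationarity of the gaps, we can distribute the mean of the first sum in (\ref{eq_R}) over these triples. Keep those with $n\leq M$, and restrict to $\Omega$. With $\alpha=p^2/(2m)$ and $mG=N$, Step 3 gives
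\begin{align}\label{eq_triples}
\frac1m\E^0[R;\text{light}]\geq(1-o(1))\sum_{0\leq a<b<n\leq M}p^2q^{n-2}W_{ab},
\end{align}
where, writing $u=d-(b-a)m$,
\begin{align}
W_{ab}=\sum_d\big(\alpha u^2\varphi_{ab}(d)+N\varphi_{ab}(d)^2\big).
\end{align}
The first term penalizes a spread-out spacing, and the second a concentrated one. For all $\varphi\geq0$ and $y>0$,
\begin{align}
\alpha u^2\varphi+N\varphi^2\geq\alpha y^2\varphi-\frac{\alpha^2}{4N}\big((y^2-u^2)^+\big)^2.
\end{align}
Take $y^3=3N/(2\alpha)$ and sum over $d$. The masses $\varphi_{ab}(d)$ add up to $1-o(1)$. Since $y\to\infty$, the squares $((y^2-u^2)^+)^2$ add up to $(\frac{16}{15}+o(1))y^5$. Hence
\begin{align}\label{eq_W}
W_{ab}\geq\Big(\frac35-o(1)\Big)\alpha y^2=\Big(\frac9{10}-o(1)\Big)\Big(\frac{p^2GN}3\Big)^{1/3}.
\end{align}
Combine (\ref{eq_master}), (\ref{eq_triples}) and (\ref{eq_W}). Letting $N\to\infty$ and then $M\to\infty$,
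\begin{align}
\liminf_{N\to\infty}\frac{\Delta-N/p^*}{N^{1/3}}\geq\frac9{10p^*}\Big(\frac{(p^*)^2G^*}3\Big)^{1/3}=\kappa_-.
\end{align}
This proves (\ref{eq_lower}).

For Corollary~\ref{cor_renewal}, all sensors are light for large $N$, the mean gap is $m$, and $\E^0(l_k-km)^2=k\,\mathrm{Var}(x_1)$. Put
\begin{align}
\gamma=\sum_{k\geq1}pq^{k-1}k^{-1/2},\qquad\beta_k=\frac{k^{-3/2}}{p\gamma}.
\end{align}
Since $\sum_kq^{k-1}k\beta_k=p^{-2}=\sum_kq^{k-1}k$, the mean of $R$ is unchanged if the $k$th term of its first sum is multiplied by $\beta_k$. In Step 4, this replaces $\alpha$ by $\alpha\beta_{b-a}$ and multiplies the bound (\ref{eq_W}) by $\beta_{b-a}^{1/3}$. The constant $\kappa_-$ is therefore multiplied by
\begin{align}
\sum_{k\geq1}pq^{k-1}\beta_k^{1/3}=(\gamma^2/p)^{1/3},
\end{align}
evaluated at $p=p^*$. For $\sigma_0=1$ we have $p^*=0.4639\ldots$, and the first six terms give $\gamma>0.777$. The factor exceeds $1.09$, and $1.09\,\kappa_->0.80$. This proves the corollary.

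\end{document}
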